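\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mth}{Theorem}
\newtheorem{mcor}[mth]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bfK}{\mathbf K}
\newcommand{\bfR}{\mathbf R}
\newcommand{\bfS}{\mathbf S}
\newcommand{\bfe}{\mathbf e}
\newcommand{\calA}{\mathscr A}
\newcommand{\calD}{\mathscr D}
\newcommand{\calE}{\mathscr E}
\newcommand{\calL}{\mathscr L}
\newcommand{\calT}{\mathscr T}
\newcommand{\fii}{\varphi}
\newcommand{\eqpot}{\check Q}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pol}{\operatorname{Pol}}
\renewcommand{\d}{\partial}
\newcommand{\dbar}{\bar\partial}
\newcommand{\Lap}{\Delta}

\begin{document}

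\title[A complete expansion at the hard edge]{A complete asymptotic expansion for normal matrix ensembles at a smooth soft/hard edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study random normal matrices whose eigenvalues are confined to the droplet. Suppose that a component of the complement of the droplet is bounded by finitely many disjoint smooth Jordan curves, separated from the rest of the droplet's boundary, near which the potential is smooth and strictly subharmonic. We prove that the correlation kernel, rescaled about any point of these curves, has an expansion to all orders in $n^{-1/2}$, and we compute the first correction to the density. No symmetry, analyticity or connectedness is assumed. For disconnected droplets the coefficients may oscillate with $n$.
\end{abstract}

\maketitle

\section{Introduction and main results}

A planar Coulomb gas condenses on a compact set, the droplet. A wall placed exactly along the boundary of the droplet leaves the macroscopic distribution unchanged, but it alters the microscopic behaviour at the edge. This boundary condition is often called soft/hard; following \cite{A}, we simply call it a hard edge. We consider the determinantal case, that of random normal matrices.

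The limiting density at such an edge goes back to Jancovici and Smith \cite{J,Sm}; see also \cite{AKM}. It equals $H(z+\bar z)$ in the left half plane, where
\begin{equation}\label{hfun}
H(z)=\int_{-\infty}^0\frac{\gamma(z-v)}{\fii(v)}\,dv,\qquad
\fii(v)=\int_v^\infty\gamma(u)\,du,\qquad \gamma(z)=\frac{e^{-z^2/2}}{\sqrt{2\pi}}.
\end{equation}
Ameur \cite{A} proved convergence to this density for radially symmetric potentials, and conjectured that the symmetry is unnecessary. Cronvall and Wennman \cite[Theorem C]{CW} proved the conjecture for real-analytic potentials which are strictly subharmonic near a droplet bounded by finitely many analytic Jordan curves. Their argument uses compactness, and their theorem gives no rate.

In this paper we show that the limit is the first term of a complete asymptotic expansion. We also find the second term of the density, and hence the exact rate of convergence. This term is not universal. It involves the curvature of the wall, the slope of the equilibrium density, and a non-local quantity which is read off from a Szeg\H o kernel.

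\subsection{Basic setup}
We write $\Lap=\d\dbar$ and $dA=dx\,dy/\pi$. Let $S\subset\C$ be compact, and let $Q$ be a real function of class $C^2$ near $S$. Our first assumption says that $S$ is a droplet.

\smallskip
\noindent\textbf{(A1)} The measure $d\sigma=\Lap Q\cdot\mathbf 1_S\,dA$ is a probability measure, and for a suitable constant the function
$$\eqpot(\zeta)=\int\log|\zeta-\eta|^2\,d\sigma(\eta)+\mathrm{const.}$$
agrees with $Q$ on $S$.
\smallskip

This holds whenever $S$ is the support of the equilibrium measure of an admissible potential which is $C^2$ near $S$; see \cite{ST}. Since $\sigma$ has bounded density, $\eqpot$ is $C^1$ and Lipschitz on $\C$.

Fix a component $U$ of $\hat\C\setminus S$, bounded or not, and put $\Gamma=\d U$.

\smallskip
\noindent\textbf{(A2)} $\Gamma$ is a union of disjoint $C^\infty$-smooth Jordan curves $\Gamma_1,\dots,\Gamma_m$, and $S\cup U$ contains a neighbourhood of $\Gamma$. Near $\Gamma$, the function $Q$ is $C^\infty$-smooth and $\Lap Q>0$.
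\smallskip

Nothing is assumed about the rest of $\d S$. In the setting of \cite{A}, $U$ is the unbounded component and $m=1$.

Let $D_\mu$ be the component of $\hat\C\setminus\Gamma_\mu$ which does not contain $U$, and put
$$\tau_\mu=\sigma(D_\mu),\qquad \alpha(n)=(n\tau_1,\dots,n\tau_m)\bmod\Z^m.$$
The $\tau_\mu$ sum to $1$. In particular, $\alpha(n)$ is independent of $n$ when $m=1$, which is always the case if $S$ is connected.

\subsection{Hard edge ensembles}
The hard edge ensemble is the random configuration in $S^n$ with density proportional to
$\prod_{j<k}|\zeta_j-\zeta_k|^2\prod_je^{-nQ(\zeta_j)}$. It is determinantal, with correlation kernel
$$\bfK_n(\zeta,\eta)=\mathbf k_n(\zeta,\eta)\,e^{-nQ(\zeta)/2-nQ(\eta)/2},\qquad \zeta,\eta\in S.$$
Here $\mathbf k_n$ is the reproducing kernel of the space $\Pol(n-1)$ of polynomials of degree at most $n-1$, with the norm
$$\|p\|^2=\int_S|p|^2e^{-nQ}\,dA.$$
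The $1$-point function is $\bfR_n(\zeta)=\bfK_n(\zeta,\zeta)$.

\subsection{Scaling limit and corrections}
Let $\nu$ be the unit normal on $\Gamma$ which points out of $S$. We rescale about $\zeta_0\in\Gamma$ by
\begin{equation}\label{rescale}
\zeta=\zeta_0+\frac{\nu(\zeta_0)\, z}{\sqrt{n\Lap Q(\zeta_0)}},\qquad
\eta=\zeta_0+\frac{\nu(\zeta_0)\, w}{\sqrt{n\Lap Q(\zeta_0)}},\qquad
K_n(z,w)=\frac{\bfK_n(\zeta,\eta)}{n\Lap Q(\zeta_0)},
\end{equation}
and put $R_n(z)=K_n(z,z)$. A \emph{cocycle} is a function $u(z)\overline{u(w)}$ with $u$ continuous and unimodular. Multiplying $K_n$ by a cocycle does not change the process.

\begin{mth}\label{th1}
Assume \textup{(A1)} and \textup{(A2)}. There are cocycles $c_n$ and functions $K^{(j)}(z,w;\zeta_0,\alpha)$, $j\ge0$, with
$$K^{(0)}=e^{z\bar w-|z|^2/2-|w|^2/2}\,H(z+\bar w),$$
such that for all integers $M,N\ge1$ there is a $C$ for which
$$c_nK_n(z,w)=\sum_{j=0}^{N-1}n^{-j/2}K^{(j)}(z,w;\zeta_0,\alpha(n))+O\big(n^{-N/2}(1+|z|+|w|)^C\big).$$
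The estimate is uniform for $\zeta_0\in\Gamma$ and $|z|,|w|\le M\sqrt{\log n}$ with $\zeta,\eta\in S$. Each $K^{(j)}$ grows at most polynomially in $(z,w)$, uniformly in $\zeta_0$ and $\alpha$.
\end{mth}

The coefficients are produced by the recursion \eqref{rec1}--\eqref{rec2} below. To describe the first correction we need some notation.

Let $\kappa$ be the curvature of $\Gamma$, oriented with $S$ on its left, so that $\kappa=1$ if $S$ is the unit disk. Put $L=\log\Lap Q$, and let $L^U$ be the bounded harmonic function on $U$ with boundary values $L$.

Consider the functions $F$ which are holomorphic in $U\setminus\{\infty\}$, smooth up to $\Gamma$, and $O(|\zeta|^{n-1})$ at infinity if $\infty\in U$. Complete this space in the norm given by
$$\int_\Gamma|F|^2e^{-nQ}\frac{|d\zeta|}{2\pi\sqrt{\Lap Q}}.$$
We denote by $\bfS_n(\zeta,\eta)$ its reproducing kernel, multiplied by $e^{-n\eqpot(\zeta)/2-n\eqpot(\eta)/2}$. We show in Section \ref{szego} that $\bfS_n(\cdot,\zeta_0)$ extends smoothly to $\Gamma\setminus\{\zeta_0\}$, and that
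\begin{equation}\label{bdef}
|\bfS_n(\zeta_0+\delta\nu,\zeta_0)|=\sqrt{\Lap Q(\zeta_0)}\,\Big(\frac1\delta+b_n(\zeta_0)+O(\delta)\Big),\qquad\delta\to0+.
\end{equation}
The number $b_n(\zeta_0)$ so defined is uniformly bounded, and depends on $n$ only through $\alpha(n)$. Finally, put
\begin{align*}
H_1(X)&=\tfrac1{12}\big[2XH''(X)+(X^2+6)H'(X)+4\gamma(X)\big],\\
H_2(X)&=\tfrac1{12}\big[XH''(X)+(2X^2+3)H'(X)+6XH(X)-4\gamma(X)\big].
\end{align*}

\begin{mth}\label{th2}
Assume \textup{(A1)} and \textup{(A2)}, and fix $M$. Uniformly for $\zeta_0\in\Gamma$ and $-M\sqrt{\log n}\le x\le0$,
\begin{equation}\label{main2}
R_n(x)=H(2x)+\frac{\kappa\,H_1(2x)+\d_\nu L\cdot H_2(2x)+2b_n\,\gamma(2x)}{\sqrt{n\Lap Q}}+O\Big(\frac{(1+|x|)^C}n\Big),
\end{equation}
where $\kappa$, $\d_\nu L$, $b_n$ and $\Lap Q$ are evaluated at $\zeta_0$. Moreover:

\textup{(i)} If $m=1$, then $b_n=\frac14\d_\nu L^U$.

\textup{(ii)} If $m=2$, let $\Psi$ map $U$ conformally onto $\{1<|\cdot|<e^\ell\}$, with $|\Psi|=1$ on $\Gamma_1$. Then, on $\Gamma_1$,
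$$b_n=\frac14\d_\nu L^U+\frac{\pi|\Psi'|}{\ell}\sum_{j=1}^\infty(-1)^j\frac{\sin(2\pi j\vartheta_n)}{\sinh(\pi^2j/\ell)},\qquad
\vartheta_n=n\tau_1+\frac1{8\pi}\int_{\Gamma_1}\d_\nu L^U\,|d\zeta|.$$
\end{mth}

\begin{mcor}\label{rate}
Assume \textup{(A1)} and \textup{(A2)}, and suppose that $\kappa(\zeta_0)$ and $\d_\nu L(\zeta_0)$ are not both zero. Then there are $c,C>0$ such that, for all large $n$,
$$cn^{-1/2}\le\sup_{-1\le x\le0}|R_n(x)-H(2x)|\le Cn^{-1/2}.$$
\end{mcor}

Every closed curve has points where $\kappa\ne0$. Hence, under our assumptions, the rate of convergence uniformly along $\Gamma$ is always exactly $n^{-1/2}$.

The same construction gives the correlations between distant points of the wall.

\begin{mth}\label{th4}
Assume \textup{(A1)} and \textup{(A2)}. Uniformly for $\zeta,\zeta_0\in\Gamma$ with $|\zeta-\zeta_0|$ bounded away from zero,
$$\bfK_n(\zeta,\zeta_0)=\sqrt{2n/\pi}\;\bfS_n(\zeta,\zeta_0)+O(1).$$
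\end{mth}

\subsection{Comments}
The case $N=1$ of Theorem \ref{th1} recovers the limiting point field of \cite{A} and \cite[Theorem C]{CW}, with a rate and under weaker hypotheses. The paper \cite{AKS} treats the leading order for a family of confinements, for radial potentials or under additional conditions. To our knowledge, no correction term at a soft/hard edge was known without radial symmetry.

More is known at a free boundary. There the leading order is due to Hedenmalm and Wennman \cite{HW}. The first correction was found by Lee and Riser \cite{LR} for the ellipse, and by Charlier \cite{Ch} and Ameur \cite{A2} for connected analytic droplets. Byun, Hedenmalm, Wennman and Yoo \cite{BHWY} obtain a uniform asymptotic expansion of the free boundary $1$-point function, again for connected analytic droplets.

Theorem \ref{th2}(i) is the hard edge counterpart of the formula in \cite{A2}. Oscillations like those in (ii) were found in \cite{ACC} for radial free boundary ensembles with a gap. Theorem \ref{th4} is a counterpart of the Szeg\H o type asymptotics of \cite{AC}. The use of $n$-dependent Szeg\H o kernels for systems of curves originates with Widom \cite{W}.

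As an illustration, take $Q=|\zeta|^2$ and $n=9$. Direct summation gives $R_9(0)\approx0.656$. The two terms in \eqref{main2} give $0.658$, while $H(0)=\log2\approx0.693$.

We do not treat singular points on $\Gamma$. Nor do we treat walls which cut into the droplet, where the microscopic scale is $1/n$; see \cite[Theorem A]{CW}.

\subsection{Notation}\label{notation}
Throughout, $h=n^{-1/2}$ and $n$ is large. The symbol $O(h^\infty)$ means $O(h^N)$ for every $N$, and $\xi_-=\max(-\xi,0)$. We fix a smooth $\chi:\R\to[0,1]$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$.

The construction depends on a large number $A$ and a large integer $I$. We put
$$\Lambda=A\sqrt{\log n},\qquad\text{so that}\qquad e^{\Lambda^2}=n^{A^2}.$$
Implied constants, and exponents of powers of $\Lambda$, may depend on $A$ and $I$. The constants in expressions such as $n^C$, $e^{C\Lambda^2}$ and $e^{-c\Lambda^2}$ never do.

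A quantity is \emph{negligible} if it is $O(n^Ce^{-c\Lambda^2})$, with $c>0$, as soon as $I$ is large enough in terms of $A$. From now on, $\approx$ denotes equality up to a negligible quantity. Quantities which are $O(h^\infty)$ or $O(h^In^Ce^{C\Lambda^2})$ are negligible. Conversely, given $N$, we can make negligible quantities $O(h^N)$ by choosing first $A$ and then $I$.

\section{Some preparations}

\subsection{Plan of the proof}
We construct a function which nearly reproduces the value of every polynomial at a point near $\zeta_0$, and then correct it to a polynomial by solving a $\dbar$-problem. This scheme is familiar from the bulk \cite{BBS}. The exponential factor $E$ below and the $\dbar$-correction are modelled on \cite{HW,A}. The idea of building a trial kernel from quasipolynomials which are not orthogonal is from \cite{CW}.

The obstacle met in \cite{A} is that the wall truncates a quasipolynomial by an amount which varies along $\Gamma$. We encode this variation in a symbol $a(\theta,\xi)$, whose Weyl quantization on the circle is the Gram matrix of the quasipolynomials. The reproducing property then becomes an equation of Wiener--Hopf type, which we solve on two scales. Frequencies of order $\sqrt n$ are handled by dividing by the symbol at $\zeta_0$. Bounded frequencies are handled by the Szeg\H o projection of $U$.

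\subsection{Collar coordinates}
Let $\phi_\mu$ map $\hat\C\setminus\overline{D}_\mu$ conformally onto $\{|\cdot|>1\}\cup\{\infty\}$. By Kellogg's theorem, $\phi_\mu$ is smooth up to $\Gamma_\mu$, with nonvanishing derivative there. We extend it smoothly across $\Gamma_\mu$ and write
$$\phi_\mu=e^\omega,\qquad\omega=s+i\theta,\qquad|s|\le s_0.$$
For small $s_0$, this gives coordinates in disjoint \emph{collars} about the curves, with $s>0$ in $U$ and $s\le0$ in $S$. Define $J$ and $\rho$ by $dA=J\,ds\,d\theta/\pi$ and $\rho=J\Lap Q$.

If a smooth function is holomorphic for $s>0$, then its $\dbar$-derivative is \emph{flat}, that is, $O(|s|^N)$ for every $N$. This holds with respect to either of the variables $\zeta$ and $\omega$. It is the usual device of almost analytic extension, and it will replace real-analyticity.

We number the curves so that $\zeta_0\in\Gamma_1$, and normalize $\phi=\phi_1$ so that $\omega(\zeta_0)=0$. Moving $\zeta_0$ along $\Gamma_1$ only translates $\theta$, so all our estimates will be uniform in $\zeta_0$. Note that $1/\phi$ is holomorphic in the other collars, where $|1/\phi|\le e^{-s_0}$.

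The harmonic function $\eqpot|_U$ has the smooth boundary values $Q$, and so it is smooth up to $\Gamma$. In the outer half of each collar, it is therefore the real part of $\mathscr V=\mathrm{const.}\,\omega+\mathscr V_0(\omega)$, where the constant is real and $\mathscr V_0$ is single-valued, holomorphic and smooth up to $s=0$. Extend $\mathscr V_0$ smoothly to the whole collar, and put
$$\Omega=Q-\re\mathscr V.$$

Since $\eqpot$ is $C^1$, both $\Omega$ and its gradient vanish on $\Gamma$. For $s\ge0$ we have $(\d_s^2+\d_\theta^2)\Omega=4\rho$. Hence
\begin{equation}\label{ridge}
\Omega(s,\theta)=2\rho(0,\theta)s^2+\tfrac23\d_s\rho(0,\theta)s^3+O(s^4).
\end{equation}
After decreasing $s_0$, we fix constants $0<c_*\le1\le C_*$ such that $c_*s^2\le\Omega\le C_*s^2$ in the collars. We put
$$T=16\Lambda/c_*.$$

Choose finite points $o_\mu\in D_\mu$ outside the collars. Let $\alpha_\mu$ be the fractional part of $n\tau_\mu$ for $\mu<m$, and put $\alpha_m=1-\sum_{\mu<m}\alpha_\mu$. Define
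$$\beta(\zeta)=-\sum_\mu\alpha_\mu\log|\zeta-o_\mu|^2.$$
This function depends on $n$ only through $\alpha(n)$, and it stays bounded in $C^\infty$ on the collars. We treat it as a parameter, independent of $h$.

The measure $n\sigma-\sum\alpha_\mu\delta_{o_\mu}$ has total mass $n-1$, and it gives integer mass to each $\overline D_\mu$. Consequently there is a single-valued, zero-free holomorphic function $E$ on $U\setminus\{\infty\}$ with
$$|E|^2=e^{n\eqpot+\beta}.$$
If $\infty\in U$, then $|E|\asymp|\zeta|^{n-1}$ at infinity. In the outer half of a collar, $E=e^{(n\mathscr V+\mathscr B)/2}$, where $\mathscr B$ is a multi-valued holomorphic function with real part $\beta$. We extend $E$ to the collars by this formula. Then $\dbar E/E=O(n|s|^N)$ for every $N$. The function $\bfe=Ee^{-n\eqpot/2}$ satisfies
\begin{equation}\label{emod}
|\bfe|^2=e^\beta\quad\text{on }\overline U,\qquad|\bfe|^2=e^{\beta-n\Omega}\quad\text{for }s\le0.
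\end{equation}

Let $\calA$ be the space of functions which are holomorphic in $U$ (also at $\infty$, if $\infty\in U$) and smooth up to $\Gamma$. If $p\in\Pol(n-1)$, then $p/E\in\calA$. The functions $p/E$ and $\phi^k$, $k\le0$, are already defined in the collars. Other elements of $\calA$ are extended there by a fixed linear extension operator which is continuous in $C^\infty$.

\subsection{Estimates for weighted polynomials}

\begin{lem}\label{apriori}
In a fixed neighbourhood of $\Gamma$, every $p\in\Pol(n-1)$ satisfies
$$|p|e^{-n\eqpot/2}\le Cn\|p\|,\qquad|p'|e^{-n\eqpot/2}\le Cn^2\|p\|.$$
\end{lem}

\begin{proof}
Let $\Sigma=\{\zeta\in S:\dist(\zeta,\Gamma)<\epsilon/n\}$, where $\epsilon>0$ is fixed and so small that $n\sigma(\Sigma)\le1$. The function $n\eqpot$ has bounded oscillation on disks of radius $\epsilon/n$. The sub-mean value inequality therefore gives the first bound at the points of $S\setminus\Sigma$ near $\Gamma$.

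Put $v(\zeta)=n\int_\Sigma\log|\zeta-\eta|^2\,d\sigma(\eta)$. Integrating first along curves parallel to $\Gamma$, we see that $v$ is bounded on compact sets, uniformly in $n$. The function $\log|p|^2-n\eqpot+v$ is subharmonic in $(U\cup\Sigma)\setminus\{\infty\}$. It is bounded above near infinity, since $\deg p+n\sigma(\Sigma)\le n$. The maximum principle now gives the first bound on bounded parts of $U\cup\Sigma$. The second bound follows from Cauchy's estimate on disks of radius $1/n$.
\end{proof}

We take $s_0$ so small that the collars lie in this neighbourhood. Until the end of Section \ref{sec3}, we let
$$f=p/E,\qquad\text{where }p\in\Pol(n-1)\text{ and }\|p\|\le1.$$
All estimates will be uniform in $p$.

\begin{lem}\label{laurent}
In each collar there is a series $\tilde f=\sum_{l\in\Z}f_le^{l\omega}$, convergent for $-3hT<s<s_0$, such that $f-\tilde f=O(h^\infty)$ uniformly there. Its coefficients satisfy $|f_l|\le Cn$, and
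\begin{equation}\label{coef}
|f_l|\le Cne^{-ls_0}\quad(l\ge0),\qquad|f_l|\,e^{2Thl_-}\le Cne^{2C_*T^2}\quad(l\in\Z),
\end{equation}
\begin{equation}\label{tail}
\sum_{hl<-\Lambda}|f_l|\,e^{h|l|\Lambda/(4C_*)}\approx0.
\end{equation}
\end{lem}

\begin{proof}
By Lemma \ref{apriori} and \eqref{emod}, we have $|f|\le Cn$ for $s\ge0$, and $|f|\le Cne^{C_*t^2/2}$ for $s=-ht\le0$. The derivative
$$\d_{\bar\omega}f=(p'/E)\,\d_{\bar\omega}\zeta-f\,\d_{\bar\omega}E/E$$
vanishes for $s\ge0$. For $-3hT\le s\le0$ it is $O(n^2|s|^Ne^{9C_*T^2/2})$ for every $N$. This is $O(h^\infty)$, because $e^{T^2}$ is a fixed power of $n$.

In the variable $e^\omega$, subtract from $f$ the Cauchy transform of $\dbar f$ over the annulus $-3hT<s<s_0$. The result is a holomorphic function $\tilde f=f+O(h^\infty)$. Cauchy's estimates give the first bound in \eqref{coef}, and also
$$|f_l|\le Cne^{C_*t^2/2-h|l|t},\qquad l\le0,\quad0\le t<3T.$$
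The remaining claims follow on taking $t=0$, $t=2T$ and $t=\Lambda/C_*$. The last choice bounds the sum in \eqref{tail} by $Cnh^{-1}e^{-\Lambda^2/(4C_*)}$.
\end{proof}

\subsection{The Szeg\H o projection}
On $\Gamma$ we use the pairing and the weight
\begin{equation}\label{varpi}
(F,G)=\int_\Gamma F\bar G\,\frac{d\theta}{2\pi},\qquad\varpi=\sqrt{\frac\pi2}\,\frac{Je^\beta}{\sqrt\rho}.
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(\Gamma,\varpi\,d\theta/2\pi)$ onto the closure $H^2$ of $\calA$.

\begin{lem}\label{proj}
$\Pi$ maps $C^\infty(\Gamma)$ continuously into $\calA$, uniformly in the parameter $\beta$.
\end{lem}

\begin{proof}
We use the argument of Kerzman and Stein \cite{KS}. After a M\"obius map we may assume that $U$ is bounded. The Cauchy integral defines a bounded projection $\mathscr C$ of $L^2(\Gamma)$ onto $H^2$. It maps $C^\infty(\Gamma)$ continuously into $\calA$, and it differs from its adjoint with respect to arclength by an operator with smooth kernel \cite{KS,Be}.

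The commutator of $\mathscr C$ with multiplication by a smooth function also has a smooth kernel. So if $\mathscr C^*$ is the adjoint in our weighted space, then $\mathscr C-\mathscr C^*$ has a smooth kernel, with bounds uniform in $\beta$. From $\mathscr C\Pi=\Pi$ and $\mathscr C^*\Pi=\mathscr C^*$ we get
$$\Pi=\mathscr C+(\mathscr C-\mathscr C^*)(\Pi-1).$$
Since $\Pi-1$ is a contraction in the weighted $L^2$-space, the lemma follows.
\end{proof}

Let $\mathsf S(\zeta,\eta)$ be the reproducing kernel of $H^2$. By Cauchy's formula, evaluation at $\eta\in U$ is given by integration against a smooth function on $\Gamma$. Hence $\mathsf S(\cdot,\eta)\in\calA$, by the lemma. By Hermitian symmetry, $\mathsf S(\zeta,\zeta_0)$ is thus defined for $\zeta\in U$. Since $|d\zeta|=\sqrt J\,d\theta$ on $\Gamma$, we have
\begin{equation}\label{SS}
\bfS_n(\zeta,\eta)=\sqrt{\pi/2}\;\bfe(\zeta)\overline{\bfe(\eta)}\,\mathsf S(\zeta,\eta).
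\end{equation}

\section{Symbols and quasipolynomials}\label{sec3}

\subsection{Basic definitions}
In the collars we write $s=ht$ and
$$W(t,\theta)=2\big(Je^{\beta-n\Omega}\big)(ht,\theta).$$
Let $\chi_0$ be the smooth function on $\C$ which equals $1$ on $U$, equals $\chi(t/T)$ in the inner halves of the collars, and vanishes elsewhere. Then
\begin{equation}\label{iso}
\int_S\chi_0\,EF\,\overline{EG}\,e^{-nQ}dA=h\langle F,G\rangle,\qquad
\langle F,G\rangle:=\sum_{\text{collars}}\int_0^{2\pi}\!\!\int_{-\infty}^0F\bar G\,\chi(t/T)W\,dt\,\frac{d\theta}{2\pi}.
\end{equation}

Let $u$ be a smooth function in a collar, independent of $h$. Since $n\Omega=t^2\cdot(\Omega/s^2)(ht,\theta)$, Taylor's formula in $h$ gives
\begin{equation}\label{Wexp}
u(ht,\theta)W(t,\theta)=\sum_{j\le I}h^jW_j^u(t,\theta)+O\big(h^{I+1}(1+|t|)^{C_I}e^{-c_*t^2}\big),
\end{equation}
and likewise for all $\theta$-derivatives. Each $W_j^u$ is $e^{-2\rho(0,\theta)t^2}$ times a polynomial in $t$ with smooth coefficients. We define the symbols
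$$a^u(\theta,\xi)=\int_{-\infty}^0e^{2\xi t}\chi(t/T)\,uW\,dt,\qquad a_j^u(\theta,\xi)=\int_{-\infty}^0e^{2\xi t}W_j^u\,dt.$$
When $u=1$ we omit the superscript. The $a_j$ are real, and $a_0^u(\theta,0)=\varpi u|_\Gamma$.

Write $\hat a^u(q,\xi)=\int a^u(\theta,\xi)e^{-iq\theta}\,d\theta/2\pi$. The contribution of one collar to $\langle e^{l\omega},ue^{k\omega}\rangle$ is then exactly
\begin{equation}\label{gram}
\overline{\hat a^u\big(l-k,\;h(l+k)/2\big)}.
\end{equation}

Let $\calT$ be the algebra of smooth functions on $\R$ all of whose derivatives grow at most polynomially.

\begin{lem}\label{symb}
\textup{(a)} For all $\xi\in\R$ and all $N$, we have $\hat a^u(q,\xi)=O((1+|q|)^{-N}e^{4T\xi_-})$.

\textup{(b)} For $|\xi|\le4\Lambda$ and all $N$, the function $\hat a^u_j(q,\xi)$ and its $\xi$-derivatives are $O((1+|q|)^{-N}e^{16T\Lambda})$, and
$$\hat a^u-\sum_{j\le I}h^j\hat a_j^u=O\big((1+|q|)^{-N}(h^{I+1}e^{16T\Lambda}+e^{-64\Lambda^2})\big).$$

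\textup{(c)} At $\theta=0$, the function $1/a_0$ and all quotients $(\d_\theta^k\d_\xi^la_j)/a_0$ belong to $\calT$.
\end{lem}

\begin{proof}
The decay in $q$ comes from integration by parts in $\theta$. For $-2T\le t\le0$ we have $e^{2\xi t}\le e^{4T\xi_-}$, which gives (a).

If $t\le-T$ and $|\xi|\le4\Lambda$, then $2\xi t\le c_*t^2/2$. So this range of $t$ contributes $O(e^{-c_*T^2/4})=O(e^{-64\Lambda^2})$ to $a_j^u$ and its derivatives. Together with \eqref{Wexp}, this gives (b).

Each quotient in (c) is the mean of a polynomial in $t$ with respect to the probability density proportional to $e^{2\xi t-2\rho t^2}\mathbf 1_{t<0}$. It therefore grows at most polynomially in $\xi$. Also $1/a_0\le C(1+|\xi|)$. The derivatives of these functions are polynomials in functions of the same kinds, and (c) follows.
\end{proof}

\subsection{Quasipolynomials}
Let $\eta\in S$ be the point of the first collar with coordinate $\omega=hY$, where
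\begin{equation}\label{Y}
\re Y\le0,\qquad|Y|\le\Lambda/(4C_*).
\end{equation}
From now on, the symbols $a_j$ refer to the first collar. A \emph{profile} is a function of the form
$$\psi(\xi)=P(\xi,\bar Y)\,\frac{e^{\xi\bar Y}}{a_0(0,\xi)},$$
where $P$ is a polynomial in $\bar Y$ with coefficients in $\calT$, independent of $h$. Put $\tilde\psi(\xi)=\chi(\xi/\Lambda)\psi(\xi)$. This function and each of its derivatives is $O(e^{3\Lambda^2})$. We associate with $\psi$ the finite sum
$$\Phi[\psi]=\sum_{k\le0}\tilde\psi(hk)\,\phi^k\in\calA.$$
Thus $E\Phi[\psi]$ is a linear combination of the quasipolynomials $E\phi^k$.

We shall need the following differential operators, familiar from the Weyl calculus:
$$\calL_j\psi(\xi)=\sum_{k=0}^j\frac1{k!}(i\d_\theta\d_x)^k\big[a_{j-k}(\theta,\xi+x/2)\,\psi(\xi+x)\big]\Big|_{\theta=x=0}.$$
In particular $\calL_0\psi=a_0(0,\cdot)\psi$. By Lemma \ref{symb}(c), if $\psi$ is a profile, then so is $\calL_j\psi/a_0(0,\cdot)$, and
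\begin{equation}\label{Lbound}
\calL_j\tilde\psi(\xi)=O\big(\Lambda^{C}e^{|\xi||Y|}\big).
\end{equation}

\subsection{Integration against quasipolynomials}

\begin{lem}\label{key}
\textup{(i)} There are continuous linear maps $\calD_j$ from smooth functions on the collars to $C^\infty(\Gamma)$, with $\calD_0u=\varpi u$, such that
$$\langle f,u\rangle\approx\sum_{j\le I}h^j(f,\calD_ju).$$

\textup{(ii)} There are functions $e_{j,k}\in C^\infty(\Gamma)$ such that, with $\calE_j\psi=\sum_{k\le j}\psi^{(k)}(0)e_{j,k}$, every profile $\psi$ satisfies
$$\langle f,\Phi[\psi]\rangle\approx\sum_{j\le I}h^j\Big(\sum_{-\Lambda\le hl\le0}f_l\,\overline{\calL_j\psi(hl)}+(f,\calE_j\psi)\Big).$$
Here the $f_l$ belong to the first collar. If $F\in\calA$ has Fourier coefficients $F_l$ on $\Gamma_1$, then
\begin{equation}\label{e00}
(F,e_{0,0})=\sum_{k\le0}(F,\varpi\phi^k)-\varpi(\zeta_0)\sum_{l\le0}F_l.
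\end{equation}

The $\calD_j$ and $e_{j,k}$ are independent of $h$, $Y$, $A$ and $I$, and are bounded uniformly in $\beta$ and $\zeta_0$.
\end{lem}

\begin{proof}
We begin with a reduction which applies to every collar in (i), and to the first collar in (ii). On the support of $\chi(t/T)$, the function $\Phi[\psi]$ is bounded by a fixed power of $n$. So we may replace $f$ by $\tilde f$, at a cost $O(h^\infty)$. By \eqref{gram}, the pairing becomes a sum of terms
$$f_l\,\overline{\hat a^u(q,h(l+k)/2)},\qquad q=l-k,\quad|hk|\le2\Lambda,$$
with coefficients which are $O(e^{3\Lambda^2})$.

By \eqref{coef} and Lemma \ref{symb}(a), each such term is $O((1+|q|)^{-N}ne^{2C_*T^2+4T\Lambda})$ for every $N$. The terms with $|hq|>\Lambda$ therefore add up to $O(h^\infty)$. The remaining terms lie in the box
\begin{equation}\label{box}
|hq|\le\Lambda,\qquad|hl|\le3\Lambda.
\end{equation}
There, by Lemma \ref{symb}(b) and the bound $|f_l|\le Cn$, we may replace $a^u$ by $\sum_{j\le I}h^ja_j^u$ with negligible error.

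We next apply Taylor's formula and retain the terms of total order at most $I$ in $h$. By Lemma \ref{symb}(b), the remainders will in each case add up to $O(h^{I}n^Ce^{C\Lambda^2})$, which is negligible. The retained terms decrease rapidly in $q$, so the restriction $|hq|\le\Lambda$ can afterwards be dropped, at a cost $O(h^\infty)$.

(i) Here $k=0$ and $q=l$. Expanding $\hat a^u_j(l,hl/2)$ about $\xi=0$, we obtain
$$\sum_{j\le I}h^j\sum_lf_l\,\overline{d_j(l)},\qquad d_j(l)=\sum_{k=0}^j\frac{(l/2)^k}{k!}\,\d_\xi^k\hat a^u_{j-k}(l,0).$$
The sequence $d_j$ decreases rapidly, so it is the sequence of Fourier coefficients of a smooth function $\calD_ju$. Parseval's identity and the relation $\tilde f=f+O(h^\infty)$ finish the proof of (i).

(ii) The first collar contributes the sum over \eqref{box} of
\begin{equation}\label{term}
\mathbf 1_{q\ge l}\;f_l\sum_{j\le I}h^j\,\overline{\hat a_j(q,hl-hq/2)\,\tilde\psi(hl-hq)}.
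\end{equation}
We separate the two scales by writing
$$\mathbf 1_{q\ge l}=\mathbf 1_{l\le0}+\varepsilon(l,q).$$
Thus $\varepsilon=1$ if $0<l\le q$, $\varepsilon=-1$ if $q<l\le0$, and $\varepsilon=0$ otherwise. In particular, $\varepsilon(l,q)\ne0$ implies $|l|\le|q|$.

In the part with $\mathbf 1_{l\le0}$, we expand in $x=-hq$ with $hl$ fixed. Since
$$\sum_q(-q)^k\hat a_j(q,\xi)=(i\d_\theta)^ka_j(0,\xi),$$
the result is $\sum_{j\le I}h^j\sum_{-3\Lambda\le hl\le0}f_l\,\overline{\calL_j\tilde\psi(hl)}$. The terms with $hl<-\Lambda$ are negligible, by \eqref{Lbound}, \eqref{Y} and \eqref{tail}. In the others, $\calL_j\tilde\psi=\calL_j\psi$.

In the part with $\varepsilon(l,q)$, we expand in both $hl$ and $hq$ about $0$. The coefficient of $h^j$ has the form
$$\sum_{k\le j}\overline{\psi^{(k)}(0)}\sum_lf_l\,\overline{\sum_q\varepsilon(l,q)P_{j,k}(l,q)}.$$
Here $P_{j,k}$ is a finite sum of products of a polynomial in $(l,q)$ and a rapidly decreasing sequence in $q$. Because $|l|\le|q|$, the inner sum decreases rapidly in $l$. We define $e_{j,k}$ on $\Gamma_1$ to be the smooth function with these Fourier coefficients, and use Parseval's identity as before.

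In the other collars, $|1/\phi|\le e^{-s_0}$. Hence
$$\Phi[\psi]=\sum_{j\le I}h^j\frac{\psi^{(j)}(0)}{j!}\sum_{k\le0}k^j\phi^k+O(h^{I+1}e^{3\Lambda^2})$$
there. Applying (i) to the smooth functions $\sum_{k\le0}k^j\phi^k$, we obtain the $e_{j,k}$ on $\Gamma\setminus\Gamma_1$.

Finally, $e_{0,0}=\varpi\sum_{k\le0}\phi^k$ on $\Gamma\setminus\Gamma_1$. On $\Gamma_1$, its $l$th Fourier coefficient is
$$\sum_q\varepsilon(l,q)\hat\varpi(q)=\sum_{k\le0}\hat\varpi(l-k)-\mathbf 1_{l\le0}\,\varpi(\zeta_0).$$
This proves \eqref{e00}.
\end{proof}

\subsection{The approximate reproducing property}
We expand the evaluation at $\eta$ in the same form. For $F\in\calA$, the sum $\sum_{l>0}l^jF_l$ is the mean of $F\cdot\sum_{l>0}l^je^{-l\omega}$ over the curve $s=s_0/2$ in the first collar. This curve lies in $U$. By Cauchy's formula, there are therefore $v_j\in C^\infty(\Gamma)$ such that
\begin{equation}\label{vj}
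(F,v_j)=\sum_{l>0}l^jF_l,\qquad F\in\calA.
\end{equation}

Now $f(\eta)\approx\sum_lf_le^{hlY}$. Discard the terms with $hl<-\Lambda$ by \eqref{tail}, and expand those with $l>0$ using \eqref{coef}. This gives
\begin{equation}\label{eval}
f(\eta)\approx\sum_{-\Lambda\le hl\le0}f_l\,\overline{e^{hl\bar Y}}+\sum_{j\le I}h^j\Big(f,\frac{\bar Y^j}{j!}v_j\Big).
\end{equation}

Comparison with Lemma \ref{key} leads to the recursion
\begin{equation}\label{rec1}
\psi_0(\xi)=\frac{e^{\xi\bar Y}}{a_0(0,\xi)},\qquad\psi_j=-\frac1{a_0(0,\cdot)}\sum_{k<j}\calL_{j-k}\psi_k\quad(j\ge1),
\end{equation}
\begin{equation}\label{rec2}
r_j=\Pi\Big[\frac1\varpi\Big(\frac{\bar Y^j}{j!}v_j-\sum_{k\le j}\calE_{j-k}\psi_k-\sum_{k<j}\calD_{j-k}r_k\Big)\Big]\quad(j\ge0).
\end{equation}
Each $\psi_j$ is a profile, so its derivatives at $0$ are polynomials in $\bar Y$. By Lemma \ref{proj}, each $r_j$ is then a polynomial in $\bar Y$ with coefficients in $\calA$, bounded in $C^\infty$ uniformly in $\beta$ and $\zeta_0$. None of these functions depends on $h$, $A$ or $I$. Since $\psi_0(0)=1/\varpi(\zeta_0)$, the function $r_0$ is also independent of $Y$. Put
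\begin{equation}\label{g}
g=\sum_{j\le I}h^j\big(\Phi[\psi_j]+r_j\big).
\end{equation}

\begin{lem}\label{repro}
We have $\langle f,g\rangle\approx f(\eta)$.
\end{lem}

\begin{proof}
Apply Lemma \ref{key} to each term of \eqref{g}. The terms of total order greater than $I$ are negligible. By \eqref{rec1}, the remaining sums over $l$ add up to the first sum in \eqref{eval}. Since $f\in\calA$, we have $(f,\calD_0\Pi[G/\varpi])=(f,G)$ for every smooth $G$. So by \eqref{rec2}, the other terms of order $j$ add up to $(f,\bar Y^jv_j/j!)$.
\end{proof}

\section{The hard edge expansion}

\subsection{Correction to a polynomial}

\begin{lem}\label{kernel}
Let $\eta$ satisfy \eqref{Y}, and let $\zeta$ lie in any collar, with $-hT\le s\le0$. Then
$$\bfK_n(\zeta,\eta)\approx h^{-1}\,\bfe(\zeta)\overline{\bfe(\eta)}\,g(\zeta).$$
\end{lem}

\begin{proof}
The function $F=\chi_0Eg$ is smooth on $\C$ and is $O(|\zeta|^{n-1})$ at infinity. Its $\dbar$-derivative is supported where $-2T\le t\le0$. By flatness, $\chi_0\dbar(Eg)\,e^{-nQ/2}=O(h^\infty)$. On the support of $\dbar\chi_0$ we have $|t|\ge T$, and
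$$|g|\le Ch^{-1}e^{4\Lambda^2+2\Lambda|t|},\qquad|\bfe|\le Ce^{-c_*t^2/2}\le Ce^{-8\Lambda|t|}.$$
Hence $\sup|\dbar F|e^{-n\eqpot/2}\approx0$.

We apply H\"ormander's theorem \cite[Theorem 4.4.2]{H} with the subharmonic weight $(n-1)\eqpot$. It gives a solution of $\dbar u=\dbar F$ with
$$\int_\C\frac{|u|^2e^{-(n-1)\eqpot}}{(1+|\zeta|^2)^{2}}\,dA\le\int_\C|\dbar F|^2e^{-(n-1)\eqpot}\,dA\approx0.$$
The entire function $p^*=F-u$ is square integrable against $(1+|\zeta|^2)^{-n-1}$, so $p^*\in\Pol(n-1)$. Also $\|u\|\approx0$. If $D$ is the disk of radius $1/n$ about $\zeta$, the Cauchy--Pompeiu formula gives
$$|u(\zeta)|\le C\big(n\|u\|_{L^2(D)}+n^{-1}\sup\nolimits_D|\dbar u|\big).$$
Thus $ue^{-n\eqpot/2}\approx0$ pointwise in the collars.

By \eqref{iso} and Lemma \ref{repro}, uniformly for $p\in\Pol(n-1)$ with $\|p\|\le1$,
$$\int_Sp\,\overline{p^*}\,e^{-nQ}dA\approx h\langle p/E,g\rangle\approx h\,p(\eta)/E(\eta).$$
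This says that the polynomial $p^*-h\,\mathbf k_n(\cdot,\eta)/\overline{E(\eta)}$ has negligible norm. By Lemma \ref{apriori}, its product with $e^{-n\eqpot/2}$ is negligible pointwise in the collars. It remains to replace $p^*$ by $F$ and to multiply by $h^{-1}\overline{\bfe(\eta)}=O(h^{-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
Put $\lambda=\sqrt{\rho(\zeta_0)}$, and note that $2\lambda^2\le C_*$. The substitution $u=2\lambda t$ gives
\begin{equation}\label{a0}
a_0(0,\lambda v)=\frac{(Je^\beta)(\zeta_0)}{\lambda}\int_{-\infty}^0e^{uv-u^2/2}\,du=\frac{(Je^\beta)(\zeta_0)}\lambda\cdot\frac{\fii(v)}{\gamma(v)}.
\end{equation}

Let $hZ$ and $hY$ be the $\omega$-coordinates of the points $\zeta$ and $\eta$ in \eqref{rescale}. We choose $A$, and then $I\ge N$, so large that $|Z|,|Y|\le\Lambda/(4C_*)$ and that negligible quantities are $O(h^N)$.

By \eqref{a0}, for $\xi\le0$ every derivative of $\psi_j(\xi)e^{\xi Z}$ is bounded by
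$$C(1+|\xi|+|Z|+|Y|)^C\,e^{\xi\re(Z+Y)-\xi^2/(2\lambda^2)}.$$
For $\xi\le-\Lambda$ the exponent is at most $-\xi^2/(2C_*)$. So the cut-off in $\Phi[\psi_j](\zeta)$ can be removed with negligible error. Moreover, the supremum and the integral of this bound over $\xi\le0$ are $O(\mathscr N)$, where
$$\mathscr N=(1+|Z|+|Y|)^C\,e^{\lambda^2(\re Z)^2+\lambda^2(\re Y)^2}$$
with a suitable $C$.

Apply the Euler--Maclaurin formula to $h\sum_{k\le0}\psi_j(hk)e^{hkZ}$, and Taylor's formula at $\omega=0$ to $r_j$. We obtain
\begin{equation}\label{gexp}
hg(\zeta)=\sum_{j<N}h^jg_j(Z,\bar Y)+O(h^N\mathscr N).
\end{equation}
The $g_j$ are entire, and they and their derivatives are $O(\mathscr N)$. The first two are
\begin{equation}\label{g01}
g_0=\int_{-\infty}^0\psi_0(\xi)e^{\xi Z}d\xi,\qquad
g_1=\int_{-\infty}^0\psi_1(\xi)e^{\xi Z}d\xi+\frac1{2\varpi(\zeta_0)}+r_0(\zeta_0).
\end{equation}
By Lemma \ref{kernel}, up to the cocycle formed from $E/|E|$,
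\begin{equation}\label{Kn}
K_n(z,w)=\frac{|\bfe(\zeta)||\bfe(\eta)|}{\Lap Q(\zeta_0)}\,hg(\zeta)+O(h^N).
\end{equation}

By \eqref{ridge} and \eqref{emod}, $|\bfe(\zeta)|$ equals $e^{\beta(\zeta_0)/2-\lambda^2(\re Z)^2}$ times an asymptotic series in $h$. This series has leading term $1$, and its coefficients are polynomials in $Z$ and $\bar Z$. The same holds at $\eta$. The two Gaussian factors cancel the one in $\mathscr N$.

Finally, $d\zeta/d\omega=\nu\sqrt J$ at $\zeta_0$. So $Z$ has an asymptotic series in $h$ with leading term $z/\lambda$ and with coefficients polynomial in $z$, and similarly for $Y$. We insert these series in \eqref{Kn} and use Taylor's formula. Since $h(|z|+|w|)^3\to0$, the Gaussian factors at the intermediate points are comparable with those at $z/\lambda$ and $w/\lambda$. This gives the asserted expansion, with polynomially bounded coefficients and remainder. The coefficients depend on $n$ only through $\beta$, and hence only through $\alpha(n)$.

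By \eqref{a0} and the identity $\lambda^2=(J\Lap Q)(\zeta_0)$, the leading term is
$$e^{-(\re z)^2-(\re w)^2}\int_{-\infty}^0e^{v(z+\bar w)}\frac{\gamma(v)}{\fii(v)}\,dv
=e^{i\im(z^2-w^2)/2}\,e^{z\bar w-|z|^2/2-|w|^2/2}H(z+\bar w).$$
The first factor on the right is a cocycle, which we absorb into $c_n$. \qed

\subsection{The Szeg\H o kernel and long-range correlations}\label{szego}

\begin{lem}\label{r0}
For $\zeta\in U$,
$$\mathsf S(\zeta,\zeta_0)=\frac1{\varpi(\zeta_0)}\cdot\frac1{1-1/\phi(\zeta)}+r_0(\zeta).$$
\end{lem}

\begin{proof}
By \eqref{rec2}, \eqref{vj} and \eqref{e00}, every $F\in\calA$ satisfies
$$(F,\varpi r_0)=(F,v_0)-\frac{(F,e_{0,0})}{\varpi(\zeta_0)}=F(\zeta_0)-\frac1{\varpi(\zeta_0)}\sum_{k\le0}(F,\varpi\phi^k).$$
Take $F=\mathsf S(\cdot,\zeta)$ and pass to complex conjugates.
\end{proof}

In particular, $\bfS_n(\cdot,\zeta_0)$ extends smoothly to $\Gamma\setminus\{\zeta_0\}$.

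The Cauchy--Riemann equations for $\log(d\zeta/d\omega)$ show that $\d_s\log J=2\d_\theta\arg\nu$ on $\Gamma$. Therefore
\begin{equation}\label{geom}
\d_s=\sqrt J\,\d_\nu,\qquad\d_\nu\log J=2\kappa\qquad\text{on }\Gamma.
\end{equation}
It follows that the point $\zeta_0+\delta\nu$ has the coordinates
\begin{equation}\label{coord}
s=\frac{\delta}{\sqrt{J(\zeta_0)}}\Big(1-\frac{\kappa\delta}2\Big)+O(\delta^3),\qquad\theta=O(\delta^2).
\end{equation}

Put $B=\frac12+\varpi(\zeta_0)\re r_0(\zeta_0)$. For $\delta>0$, Lemma \ref{r0} gives
$$\varpi(\zeta_0)\,|\mathsf S(\zeta_0+\delta\nu,\zeta_0)|=1/s+B+O(s).$$
Inserting this in \eqref{SS} and using \eqref{emod}, we obtain \eqref{bdef}, with
\begin{equation}\label{bB}
2b_n=\kappa+(2B+\d_s\beta)/\sqrt J\qquad\text{at }\zeta_0.
\end{equation}
This quantity is uniformly bounded, and depends on $n$ only through $\alpha(n)$.

\begin{proof}[Proof of Theorem \ref{th4}]
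Take $Y=0$. Then $\tilde\psi_j$ and its derivatives are bounded and integrable on $(-\infty,0]$, uniformly in $n$. At the point $\zeta$ we have $|1/\phi|\le1$, and $|1-1/\phi|$ is bounded below. Two summations by parts give
$$\Phi[\psi_j](\zeta)=\frac{\psi_j(0)}{1-1/\phi(\zeta)}+O(h).$$
Hence $g(\zeta)=\mathsf S(\zeta,\zeta_0)+O(h)$, by Lemma \ref{r0}. The theorem follows from Lemma \ref{kernel} and \eqref{SS}.
\end{proof}

\subsection{The first correction}
We now prove \eqref{main2}. The error bound is contained in Theorem \ref{th1}, so we need only identify the coefficient of $h$ for fixed $x$.

Take $Z=Y$ and put $y=\re Y$. By \eqref{coord}, $\im Y=O(h)$. The term of order $h^0$ in \eqref{Kn} depends only on $y$. Up to an error $O(h^2)$, we may therefore assume that $Y=y$ is real.

Then $\psi_0$ is real. Since $\calL_1\psi_0-a_1\psi_0$ is purely imaginary, we have $\re\psi_1=-a_1\psi_0/a_0$. We take real parts in \eqref{Kn} and \eqref{g01}, and use that $J|\bfe|^2=W/2$. This gives
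\begin{equation}\label{two}
h^2J(\zeta)\bfR_n(\zeta)=\frac{W(y,0)}2\Big[\int_{-\infty}^0\frac{e^{2\xi y}}{a_0}\Big(1-h\frac{a_1}{a_0}\Big)d\xi+\frac{hB}{\varpi(\zeta_0)}\Big]+O(h^2),
\end{equation}
where the symbols are evaluated at $\theta=0$.

By \eqref{ridge}, in the variable $u=2\lambda t$ we have
$$\frac{W_1}{W_0}=\frac1\lambda\Big(\frac{A_1}2u-\frac{A_2}{12}u^3\Big),\qquad A_1=\d_s(\beta+\log J)(\zeta_0),\quad A_2=\d_s\log\rho(\zeta_0).$$
Let $\mathsf m_k(v)$ be the $k$th moment of the probability density proportional to $e^{uv-u^2/2}\mathbf 1_{u<0}$. At $\xi=\lambda v$, the quotient $a_1/a_0$ is obtained from $W_1/W_0$ by replacing $u^k$ with $\mathsf m_k(v)$.

Put $X=2\lambda y$ and $P(v)=\gamma(X-v)/\fii(v)$, so that $P(0)=2\gamma(X)$. By \eqref{a0}, the identity \eqref{two} becomes
\begin{equation}\label{three}
\frac{J(\zeta)}{J(\zeta_0)}R_n(x)=H(X)+\frac h\lambda\Big[2B\gamma(X)+\int_{-\infty}^0\Big(\frac{A_1}2(X-\mathsf m_1)+\frac{A_2}{12}(\mathsf m_3-X^3)\Big)P\,dv\Big]+O(h^2).
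\end{equation}

We evaluate the two integrals. Since $\mathsf m_1=(\log(\fii/\gamma))'$, we have $P'=(X-\mathsf m_1)P$. Therefore
$$\int_{-\infty}^0(X-\mathsf m_1)P\,dv=2\gamma(X).$$
Integration by parts in $u$ gives $\mathsf m_2=v\mathsf m_1+1$ and $\mathsf m_3=v\mathsf m_2+2\mathsf m_1$. Thus $\mathsf m_3=(v^2+2)\mathsf m_1+v$. Substituting $\mathsf m_1P=XP-P'$ and integrating by parts in $v$, we find
$$\int_{-\infty}^0\mathsf m_3P\,dv=\int_{-\infty}^0\big((v^2+2)X+3v\big)P\,dv-4\gamma(X).$$
Differentiation of \eqref{hfun} shows that
$$\int_{-\infty}^0vP\,dv=H'+XH,\qquad\int_{-\infty}^0v^2P\,dv=H''+2XH'+(X^2+1)H.$$
Combining these identities, we get $\int_{-\infty}^0(\mathsf m_3-X^3)P\,dv=12H_2(X)$. So the bracket in \eqref{three} equals $(2B+A_1)\gamma(X)+A_2H_2(X)$.

Put $\epsilon=(n\Lap Q(\zeta_0))^{-1/2}$, so that $h/\lambda=\epsilon/\sqrt{J(\zeta_0)}$. By \eqref{geom}, \eqref{coord} and \eqref{bB},
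\begin{gather*}
\frac{2B+A_1}{\sqrt{J(\zeta_0)}}=2b_n+\kappa,\qquad\frac{A_2}{\sqrt{J(\zeta_0)}}=2\kappa+\d_\nu L,\\
\frac{J(\zeta)}{J(\zeta_0)}=1+2\kappa\epsilon x+O(h^2),\qquad X=2x-\kappa\epsilon x^2+O(h^2).
\end{gather*}
The coefficient of $\epsilon$ in $R_n(x)$ is therefore
$$2b_n\gamma+\d_\nu L\cdot H_2+\kappa\big(\gamma+2H_2-XH-\tfrac14X^2H'\big),$$
evaluated at $X=2x$. The last parenthesis equals $H_1(X)$. This proves \eqref{main2}.

\begin{proof}[Proof of Corollary \ref{rate}]
By \eqref{main2} and the boundedness of $b_n$, it suffices to show that $H_1$, $H_2$ and $\gamma$ are linearly independent on $[-2,0]$. As they are entire, we may work on all of $\R$.

As $X\to-\infty$, we have $H\to1$, while $H'$ and $H''$ decay faster than any power. So $H_2\sim X/2$, whereas $H_1$ and $\gamma$ tend to $0$. As $X\to+\infty$, the integral \eqref{hfun} concentrates at $v=0$, where $\fii=1/2$. This gives $H'\sim-2\gamma$ and $H''\sim2X\gamma$. Hence $H_1\sim X^2\gamma/6$, which is not a multiple of $\gamma$.
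\end{proof}

\subsection{Evaluation of $b_n$}
It remains to prove (i) and (ii) of Theorem \ref{th2}. We use that every $G$ which is holomorphic in $U$ near $\zeta_0$, smooth up to $\Gamma$, and such that $G'(\zeta_0)\ne0$, satisfies
\begin{equation}\label{schw}
\frac{|G'(\zeta)G'(\zeta_0)|^{1/2}}{|G(\zeta)-G(\zeta_0)|}=\frac{1+O(|\zeta-\zeta_0|^2)}{|\zeta-\zeta_0|}.
\end{equation}

(i) The function $L^U/2+\log|\phi'/\phi^2|-\beta$ is harmonic in the simply connected domain $U$, also at $\infty$ if $\infty\in U$. So there is an $F_0$, with $F_0/E$ invertible in $\calA$, such that
$$|F_0|^2e^{-n\eqpot}=e^{L^U/2}|\phi'/\phi^2|.$$
The functions $F_0\phi^k$, $k\le0$, form an orthonormal basis of the space which defines $\bfS_n$. Hence
$$|\bfS_n(\zeta,\zeta_0)|=e^{(L^U(\zeta)+L(\zeta_0))/4}\,\frac{|\phi'(\zeta)\phi'(\zeta_0)|^{1/2}}{|\phi(\zeta)-\phi(\zeta_0)|},$$
and \eqref{schw} gives $b_n=\frac14\d_\nu L^U$.

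(ii) For real $k$, we seek a holomorphic $F_k$ with
$$|F_k|^2e^{-n\eqpot}=e^{L^U/2}\,|\Psi'/\Psi|\,|\Psi|^{2k}.$$
If $\infty\in U$, this forces $|F_k|\asymp|\zeta|^{n-1}$ at infinity. A single-valued $F_k$ exists precisely when the flux $\frac1{4\pi}\int_{\Gamma_1}\d_\nu\log|F_k|^2\,|d\zeta|$ is an integer.

Modulo $1$, the term $n\eqpot+L^U/2$ contributes $\vartheta_n$ to this flux, and $|\Psi|^{2k}$ contributes $k$. The factor $|\Psi'/\Psi|$ contributes $\pm\frac12$, since $\d_\nu\log|\Psi'/\Psi|=-\kappa$ as in \eqref{geom}. So the condition is $k\in\Z+\frac12-\vartheta_n$.

The corresponding functions $F_k$ form an orthogonal basis, with squared norms $1+e^{2k\ell}$. Writing $G=\log(\Psi/\Psi(\zeta_0))$ near $\zeta_0$, we get
$$|\bfS_n(\zeta,\zeta_0)|=e^{(L^U(\zeta)+L(\zeta_0))/4}\,|G'(\zeta)G'(\zeta_0)|^{1/2}\,\Big|\sum_{k\in\Z+\frac12-\vartheta_n}\frac{e^{kG(\zeta)}}{1+e^{2k\ell}}\Big|.$$
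For $0<\re G<2\ell$ we have
$$\int_\R\frac{e^{kG}}{1+e^{2k\ell}}\,dk=\frac\pi{2\ell\sin(\pi G/2\ell)}.$$
By Poisson's summation formula, the series over $k$ thus equals
$$\sum_{j\in\Z}\frac{\pi(-1)^je^{-2\pi ij\vartheta_n}}{2\ell\sin\big(\pi(G-2\pi ij)/2\ell\big)}
=\frac1G+\frac\pi\ell\sum_{j=1}^\infty(-1)^j\frac{\sin(2\pi j\vartheta_n)}{\sinh(\pi^2j/\ell)}+O(G).$$
Since $G(\zeta_0+\delta\nu)=|\Psi'(\zeta_0)|\delta+O(\delta^2)$, the formula in (ii) follows from \eqref{schw}. This completes the proof of Theorem \ref{th2}. \qed

\end{document}
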